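# Simpler Analysis for ProxSkip

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang (2023) proved that, for suitable step sizes, a Lyapunov function for ProxSkip decreases at a speed of order $p$ rather than $p^2$, where $p$ is the probability of a proximal step. Their rate is defined by a cubic equation, which they reach by solving a nonlinear system for undetermined multipliers. We give a short proof of the same theorem, with the same hypotheses and constants. Completing one square removes the control variate before any property of the smooth function is used. What remains is an estimate for a plain gradient step, and the cubic can be read off from it. The same reduction gives a strictly better rate when the proximal step is the bottleneck, and it also covers stochastic gradients.

## 1. Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d} f(x)+\psi(x),$$
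in which $f$ is $\mu$-strongly convex and $L$-smooth with $0<\mu<L$, and $\psi$ is proper, closed and convex. Write $\kappa=L/\mu$. In federated learning $\psi$ encodes consensus among clients, and each evaluation of its proximal operator costs a round of communication. One therefore wants to evaluate it rarely.

ProxSkip (Mishchenko et al., 2022) evaluates it with probability $p$ per iteration. With step size $\gamma$, the original analysis gives the contraction factor $1-\min(\gamma\mu,p^2)$. Hu and Huang (2023) added an inner product to the Lyapunov function and replaced $p^2$ by $p^2+\Delta(p-p^2)$, where $\Delta$ is a root of a cubic. This keeps the progress per proximal step bounded away from zero when $p\to0$ with $\gamma/p$ fixed.

Their proof is the only one we know of. It introduces five multipliers, imposes six equations on them, and eliminates them to reach a relation with 22 terms. That relation is then differentiated implicitly and factored, and one of two branches is ruled out.

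Other work on ProxSkip does not give this theorem. The analyses of Condat and Richtárik (2022) and Zhang et al. (2023), and the recent account of Malinovsky (2026, Section 2.3), use Lyapunov functions without the inner product. Guo et al. (2023) allow step sizes proportional to $p$, but prove a different bound for consensus problems. Berg Thomsen et al. (2026) simplify proofs for other first-order methods, partly by isolating intermediate lemmas, which is also our strategy.

Our contributions are the following.

- We prove the theorem of Hu and Huang, restated in Section 3, at full strength and without undetermined multipliers. Appendix A is the entire proof, including existence and uniqueness of $\Delta$.
- In Section 4 we isolate the lemma behind the proof. It eliminates the control variate without loss, serves both step size regimes, and explains each term of the cubic.
- In Section 5 we use the lemma to sharpen the rate and to treat stochastic gradients. The main proof does not depend on that section.

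## 2. Preliminary

Let $x_\star$ be the minimizer, and put $h_\star=\nabla f(x_\star)$ and $\tau=\gamma/p$.

**Algorithm 1 (ProxSkip).** Start from $x_0,h_0\in\mathbb R^d$. At step $t$, draw an independent coin $\theta_t\in\{0,1\}$ with $\operatorname{Prob}(\theta_t=1)=p$, and set
$$
\begin{aligned}
\hat x_{t+1}&=x_t-\gamma(\nabla f(x_t)-h_t),\\
x_{t+1}&=\begin{cases}\operatorname{prox}_{\tau\psi}(\hat x_{t+1}-\tau h_t)&\text{if }\theta_t=1,\\ \hat x_{t+1}&\text{if }\theta_t=0,\end{cases}\\
h_{t+1}&=h_t+(x_{t+1}-\hat x_{t+1})/\tau .
\end{aligned}
$$
We write $\mathbb E_t$ for expectation given everything that precedes step $t$.

The main proof uses only textbook facts. First, $\partial\psi$ is monotone, $-h_\star\in\partial\psi(x_\star)$, and $x=\operatorname{prox}_{\tau\psi}(y)$ means that $(y-x)/\tau\in\partial\psi(x)$. Second, $\nabla f$ is strongly monotone and cocoercive (Nesterov, 2004, Section 2.1):
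$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ \ge\ \max\Big\{\mu\|x-y\|^2,\ \tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\}.\tag{1}$$

The quantity
$$\eta=\gamma\mu(2-\gamma L)$$
increases strictly with $\gamma\in(0,1/L]$, up to $\mu/L<1$. Let $\gamma_{\rm crit}$ be the step size in this interval at which $\eta=p^2$, or $+\infty$ if there is none. On this interval, $\gamma>\gamma_{\rm crit}$ is equivalent to $\eta>p^2$, and it forces $p<1$.

## 3. The Theorem

For $\Delta\in[0,1)$, the Lyapunov function of Hu and Huang is
$$\Psi_t=\|x_t-x_\star\|^2+\tau^2\|h_t-h_\star\|^2-2\Delta\tau\langle x_t-x_\star,h_t-h_\star\rangle .$$
With $m=\mu\tau$ and $\ell=L\tau$, their cubic is
$$P(\Delta)=\Delta^3-2(m+1)\Delta^2+(m\ell+2m+2)\Delta-\frac{\eta-p^2}{p-p^2}.\tag{2}$$

**Theorem 3.1** (Hu and Huang, 2023, Theorem 3.1)**.** *Suppose that $0<\gamma\le1/L$ and $0<p\le1$.*

- *If $\gamma\le\gamma_{\rm crit}$, take $\Delta=0$ and $\zeta=\eta$.*
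- *If $\gamma>\gamma_{\rm crit}$, then $P$ has exactly one root in $(0,1)$. Take $\Delta$ to be that root and $\zeta=p^2+\Delta(p-p^2)$.*

*In both cases, every step of Algorithm 1 obeys*
$$\mathbb E_t[\Psi_{t+1}]\le(1-\zeta)\Psi_t .$$

## 4. Main Idea of Proof

Fix $t$ and write
$$u=x_t-x_\star,\qquad v=\tau(h_t-h_\star),\qquad g=\tau(\nabla f(x_t)-h_\star),$$
$$q=1-p,\qquad b=1-\Delta,\qquad \zeta_\Delta=p^2+pq\Delta .$$

### 4.1. Intuition

The hypotheses on $f$ relate $g$ to $u$, but nothing constrains $v$. So we remove $v$ first, by passing to its worst value.

Without the inner product in $\Psi_t$, one step damps $\|v\|^2$ by $p^2$. With it, the damping is $p^2+2pq\Delta$. Half of this gain raises the speed to $\zeta_\Delta$. The other half completes a square that absorbs every remaining occurrence of $v$.

### 4.2. Elimination of the Control Variate

**Lemma 4.1.** *For all $\gamma>0$, $p\in(0,1]$ and $\Delta\in[0,1)$,*
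$$\mathbb E_t[\Psi_{t+1}]\le(1-\zeta_\Delta)\Psi_t+R(u,g),$$
*where*
$$R(u,g)=\zeta_\Delta\|u\|^2+pq\Delta\|g+bu\|^2-\big(2p\langle u,g\rangle-p^2\|g\|^2\big).\tag{3}$$

The first term of $R$ is the decrease we ask of $\|u\|^2$. The second is the price of removing $v$. The bracket equals $\|u\|^2-\|u-pg\|^2$, which is the progress of a plain gradient step. By (1), these three terms are controlled by a common factor times
$$\zeta_\Delta,\qquad pq\Delta\,(b^2+2bm+m\ell),\qquad \eta,$$
respectively. The equation $P(\Delta)=0$ says exactly that the first two numbers add up to the third.

*Remark 4.2 (relation to earlier proofs).* For $\Delta=0$, Lemma 4.1 is Lemma 3.4 of Mishchenko et al. (2022), and the plan of reducing to a gradient step is theirs. Step 1 of its proof handles the proximal operator through an invariant and monotonicity. That idea is due to Hu and Huang (2023, Lemmas 5.2 and 5.3), and we derive it again. They also use (1), and their square with three unknown coefficients agrees with ours once those coefficients are solved for. What is new is the separate elimination of $v$ and the resulting formula (3). It replaces their system of equations, their implicit differentiation and their separate argument for small step sizes.

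## 5. Extensions

### 5.1. A Sharper Rate

Lemma 4.1 is an equality in the worst case. It therefore determines exactly which values of $\Delta$ give the speed $\zeta_\Delta$.

**Theorem 5.1.** *Fix $\gamma>0$, $p\in(0,1]$ and $\Delta\in[0,1)$. The inequality $\mathbb E_t[\Psi_{t+1}]\le(1-\zeta_\Delta)\Psi_t$ holds for all $f,\psi$ as in Section 1 and all $x_t,h_t$ if and only if*
$$\zeta_\Delta+pq\Delta(b+\tau\lambda)^2\le\gamma\lambda(2-\gamma\lambda)\qquad\text{for }\lambda=\mu\text{ and }\lambda=L.\tag{4}$$
*If $\gamma_{\rm crit}<\gamma\le1/L$, then (4) holds for some $\Delta$ strictly larger than the root of $P$.*

This result concerns the pairs $(\Psi_t,\zeta_\Delta)$. We do not claim optimality among all Lyapunov functions.

### 5.2. SProxSkip

SProxSkip (Mishchenko et al., 2022) is Algorithm 1 with $\nabla f(x_t)$ replaced by an estimate $G_t$, drawn independently of $\theta_t$. Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

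**Assumption 5.2.** There are constants $A\ge\mu$ and $C\ge0$ such that, for all $t$,
$$\mathbb E_t[G_t]=\nabla f(x_t),\qquad \mathbb E_t\|G_t-h_\star\|^2\le2AD_f(x_t,x_\star)+C .$$

The condition $A\ge\mu$ is automatic if these relations hold at every point $x$. Indeed, $\|\nabla f(x)-h_\star\|^2\ge2\mu D_f(x,x_\star)$, and $D_f(\cdot,x_\star)$ is unbounded.

**Theorem 5.3** (Hu and Huang, 2023, Theorem 6.6)**.** *Suppose that Assumption 5.2 holds, $0<\gamma\le1/A$ and $0<p\le1$. Define $P$, $\Delta$ and $\zeta$ as in Section 3, with $\eta_A=\gamma\mu(2-\gamma A)$ in place of $\eta$. The two cases are now $\eta_A\le p^2$ and $\eta_A>p^2$. Then*
$$\mathbb E[\Psi_T]\le(1-\zeta)^T\Psi_0+\gamma^2C/\zeta .$$

*Remark 5.4.* The argument in Appendix B.3 of Hu and Huang needs its multiplier $\beta_2$ to be nonnegative. In our notation $\mu\beta_2=\zeta+pq\Delta b^2-A\gamma^2\mu$, which is negative when $\gamma=1/A$ and $p<\mu/(2A)$. Our proof covers these parameters too.

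The $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ proximal complexity found by Hu and Huang follows with explicit constants.

**Corollary 5.5.** *In Theorem 5.3, let $\gamma=p/\sqrt{\mu L}$. Then $\zeta\ge p/(5\sqrt\kappa)$. If also $10\gamma C\le\varepsilon\mu$, then $\mathbb E[\Psi_T]\le\varepsilon$ once the expected number $pT$ of proximal steps is at least $5\sqrt\kappa\log(2\Psi_0/\varepsilon)$.*

## 6. Conclusion

The tighter rate for ProxSkip has a proof of the same shape as the original rate: one lemma reduces the algorithm to a gradient step, and two standard inequalities finish the argument. The inner product in the Lyapunov function costs one completed square. The cubic states that the gradient step pays for this square together with the required decrease.

## A. ProxSkip

### A.1. The Reduction

*Proof of Lemma 4.1.* Let $u^+=x_{t+1}-x_\star$, $v^+=\tau(h_{t+1}-h_\star)$ and $w=u-pg$. Then $\hat x_{t+1}-x_\star=w+pv$, and
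$$\Psi_{t+1}=\|u^+-v^+\|^2+2b\langle u^+,v^+\rangle .$$

**Step 1 (average over the coin)** For either value of $\theta_t$, the update of $h$ gives $u^+-v^+=w-qv$. If $\theta_t=0$, then $(u^+,v^+)=(w+pv,v)$. If $\theta_t=1$, then $-h_{t+1}\in\partial\psi(x_{t+1})$. Since also $-h_\star\in\partial\psi(x_\star)$, monotonicity gives $\langle u^+,v^+\rangle\le0$ in that case. Hence
$$
\begin{aligned}
\mathbb E_t[\Psi_{t+1}]&\le\|w-qv\|^2+2bq\langle w+pv,v\rangle\\
&=\|w\|^2-2\Delta\langle qw,v\rangle+q(q+2pb)\|v\|^2 .
\end{aligned}\tag{5}
$$

**Step 2 (complete the square)** Since $1-\zeta_\Delta=q(1+pb)$, we have
$$qw=(1-\zeta_\Delta)u-pq(g+bu),\qquad q(q+2pb)=(1-\zeta_\Delta)-pq\Delta .$$
As $\|v\|^2-2\Delta\langle u,v\rangle=\Psi_t-\|u\|^2$, the right side of (5) equals
$$\|w\|^2+(1-\zeta_\Delta)\big(\Psi_t-\|u\|^2\big)+pq\Delta\big(2\langle g+bu,v\rangle-\|v\|^2\big).$$
The last bracket is at most $\|g+bu\|^2$. Expanding $\|w\|^2=\|u-pg\|^2$ gives the lemma. $\square$

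### A.2. The Rate

*Proof of Theorem 3.1.* Put $r=\langle u,g\rangle/m$ and $K=b^2+2bm+m\ell$. By (1), $\|u\|^2\le r$ and $\|g\|^2\le m\ell r$. Since $\eta=2pm-p^2m\ell$, the three terms of (3) satisfy
$$\|u\|^2\le r,\qquad \|g+bu\|^2\le Kr,\qquad 2p\langle u,g\rangle-p^2\|g\|^2\ge\eta r .\tag{6}$$

If $0<\eta\le p^2$, then $\Delta=0$ and $\zeta_\Delta=p^2$. So $R\le(p^2-\eta)\|u\|^2\le(p^2-\eta)\Psi_t$, and Lemma 4.1 gives the factor $1-\eta$.

If $\eta>p^2$, let $\Delta$ be the root supplied by Lemma A.1 below. The nonconstant part of (2) is $\Delta(1+K)$, so
$$R\le(\zeta_\Delta+pq\Delta K-\eta)\,r=pq\,P(\Delta)\,r=0 .$$
Lemma 4.1 gives the factor $1-\zeta_\Delta$. $\square$

**Lemma A.1.** *If $\eta>p^2$, then $P$ has exactly one root in $(0,1)$.*

*Proof.* The hypothesis says that $P(0)<0$. Since $\ell>m$, we have $qP(1)=(1-m)^2+m(\ell-m)>0$, and on $[0,1]$
$$P'(\Delta)=(m+1-2\Delta)^2+(1-\Delta^2)+m(\ell-m)>0 .\qquad\square$$

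## B. Extensions

This appendix uses one further published fact (Taylor et al., 2017, Theorem 4). For all $x,y$,
$$D_f(x,y)\ge\frac\mu2\|x-y\|^2+\frac{\|\nabla f(x)-\nabla f(y)-\mu(x-y)\|^2}{2(L-\mu)} .$$
Let $D=2\tau D_f(x_t,x_\star)$ and $D'=2\tau D_f(x_\star,x_t)$. Then
$$D+D'=2\langle u,g\rangle,\qquad \min(D,D')\ge m\tilde r,\qquad\text{where }\ \tilde r=\|u\|^2+\frac{\|g-mu\|^2}{m(\ell-m)} .\tag{7}$$

### B.1. A Sharper Rate

*Proof of Theorem 5.1.* Condition (4) says that $R(u,mu)\le0$ and $R(u,\ell u)\le0$ for all $u$.

For necessity, take $\psi=0$, $f=\frac\lambda2\|\cdot\|^2$ with $\lambda\in\{\mu,L\}$, and $v=g+bu$. Then $v^+=0$ when $\theta_t=1$, so both steps in the proof of Lemma 4.1 are equalities. Contraction therefore forces $R(u,\tau\lambda u)\le0$.

For sufficiency, (7) gives $\langle u,g\rangle\ge m\tilde r$, which rearranges to
$$\|g\|^2\le(m+\ell)\langle u,g\rangle-m\ell\|u\|^2 .$$
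The coefficient of $\|g\|^2$ in $R$ is $\zeta_\Delta>0$. For fixed $u$, substitution thus bounds $R$ by an affine function of $\langle u,g\rangle\in[m\|u\|^2,\ell\|u\|^2]$. Its endpoint values are $R(u,mu)$ and $R(u,\ell u)$, so $R\le0$.

Finally, the root of $P$ satisfies $\zeta_\Delta+pq\Delta K=\gamma\mu(2-\gamma L)$. Since $(b+m)^2<K$ and $\mu<L$, inequality (4) is strict for $\lambda=\mu$. Multiplying the same equation by $\kappa>1$ and using $(b+\ell)^2\le\kappa K$ shows that it is strict for $\lambda=L$. By continuity, a slightly larger $\Delta$ still satisfies (4). $\square$

### B.2. SProxSkip

*Proof of Theorem 5.3.* Let $\tilde g=\tau(G_t-h_\star)$, whose conditional mean is $g$. Given $G_t$, inequality (5) holds with $w=u-p\tilde g$. Apart from $\|w\|^2$, its right side is affine in $w$. Averaging over $G_t$ and applying Step 2 therefore gives Lemma 4.1 with $p^2\|g\|^2$ replaced by $p^2\mathbb E_t\|\tilde g\|^2$.

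We now check (6) with $\tilde r$ in place of $r$. Clearly $\|u\|^2\le\tilde r$. The Cauchy–Schwarz inequality gives
$$\|g+bu\|^2=\|(m+b)u+(g-mu)\|^2\le\big((m+b)^2+m(\ell-m)\big)\tilde r=K\tilde r .$$
Assumption 5.2, the bound $\gamma A\le1$ and (7) give
$$2p\langle u,g\rangle-p^2\mathbb E_t\|\tilde g\|^2\ge p\big((1-\gamma A)D+D'\big)-\gamma^2C\ge\eta_A\tilde r-\gamma^2C .$$

Lemma A.1 also persists. If $\eta_A>p^2$, then $q>0$, because $\eta_A\le\mu/A\le1$. Moreover $P(0)<0$, the derivative $P'$ is unchanged, and
$$qP(1)=(1-m)^2+qm(\ell-m)+m\gamma(A-\mu)>0 .$$

The two cases of Appendix A.2 now yield $\mathbb E_t[\Psi_{t+1}]\le(1-\zeta)\Psi_t+\gamma^2C$. Iterating this inequality proves the theorem. $\square$

*Proof of Corollary 5.5.* Here $m=1/\sqrt\kappa$ and $m\ell=1$, so $K\le4$. In both cases of Theorem 5.3,
$$p/\sqrt\kappa=\gamma\mu\le\eta_A=\zeta+pq\Delta K\le5\zeta .$$
Hence $\mathbb E[\Psi_T]\le e^{-pT/(5\sqrt\kappa)}\Psi_0+5\gamma C/\mu$. Under the stated conditions, each term is at most $\varepsilon/2$. $\square$
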